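\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{Beyond Simple and Composite Perturbations: Sharp Conditions for Plug-in Spectral Statistics in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest eigenvalue and the cubic trace of the plug-in normalized adjacency matrix $\hat A$ are standard goodness-of-fit statistics for a stochastic block model with $n$ nodes and $K$ communities. Hu, Chen and Zhu obtained their null limits for $K=o(n^{1/6})$ and $K=o(n^{1/2})$, respectively, in dense networks with balanced and exactly recovered communities. We strengthen both theorems.

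For the largest eigenvalue we remove exact recovery. If $K$ is fixed and the edge probabilities differ by at most $\delta$, the Tracy--Widom limit survives $m\le n^{2/3-\epsilon}$ arbitrary, data-dependent label errors when $\delta(\sqrt m+mn^{-1/6})\le n^{-\epsilon}$. It can fail when this quantity exceeds $n^{\epsilon}$. The version for growing $K$ contains the earlier theorem.

For the cubic trace we show that the normal limit holds for all dense probability matrices if and only if $K=o(n)$, with no balance condition. At edge density $\rho\gg1/n$ the sharp condition is $K=o(n\sqrt\rho)$. In dense networks a studentized version is valid whenever $\limsup K/n<1$. For $K=o(n)$ we also prove a central limit theorem for all $C^2$ test functions of polynomial growth, with an explicit centering for polynomials. For balanced communities, the classical semicircle centering is valid exactly when $K=o(n^{2/3})$.
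\end{abstract}

\section{Introduction}
The stochastic block model \cite{Holland} divides the $n$ nodes of a network into $K$ communities and lets the probability of an edge depend only on the communities of its endpoints. Before interpreting such a model, one wants to know whether it fits, and in particular whether $K$ is large enough.

Goodness-of-fit tests address this question through the standardized residuals. Available statistics include the largest eigenvalue \cite{BS,Lei}, linear spectral statistics \cite{BM,WH,HHB}, cycle counts \cite{JKTW} and the maximum entry-wise deviation \cite{HZQYZ}. The last of these allows $K$ to grow almost linearly in $n$. The theory for the spectral statistics is much more restrictive.

With known parameters, the residuals form a Wigner matrix $A^*$ and random matrix theory gives the null limits \cite{BY,EYY}. In practice one uses a plug-in matrix $\hat A$. Lei \cite{Lei} proved the Tracy--Widom limit of $\lambda_1(\hat A)$ for $K=O(n^{1/6-\tau})$, and Hu, Chen and Zhu \cite[Theorem 4]{HCZ} reached $K=o(n^{1/6})$. The same exponent appears for a different spectral statistic in \cite{WDZLT}. The normal limit of $\tr(\hat A^3)$ for $K=o(n^{1/2})$ was stated by Wu and Hu \cite{WH} and proved in full in \cite[Theorem 5]{HCZ}. He, Hu and Bai \cite{HHB} recently treated one polynomial of degree six for $K=O(\sqrt n/\log n)$. These results on $\hat A$ assume a dense network, balanced communities and exact recovery of the labels. More general test functions with estimated probabilities were studied by Banerjee and Ma \cite{BM} for one or two communities, and by Wang and Yao \cite{WY} for fixed $K$ without rescaling.

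Our first subject is exact recovery. Label errors add a third perturbation to the simple and composite perturbations of \cite{HCZ}. It depends on the data in an unknown way, and its norm can be far larger than $n^{-2/3}$. We measure it against the resolvent of $A^*$ just outside the spectrum, in the spirit of the eigenvalue sticking results of Knowles and Yin \cite{KY}. For fixed $K$ this determines, up to factors $n^\epsilon$, how many errors the Tracy--Widom limit tolerates in the worst case.

Our second subject is the range of $K$ for linear spectral statistics. The squared Frobenius norm of $\hat A-A^*$ is of order $K^2/n$, which explains why perturbation arguments stop at $\sqrt n$. We condition instead on the edge counts of the blocks, as exact tests do \cite{Karwa}, and expand the conditional cumulants of the traces. The diagrams are those of Wigner matrices \cite{AZ}. We show that the dependence within blocks does not increase the order of any diagram, whatever the community sizes, and we compute its effect on the leading ones.

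\textbf{Main contributions.} First, the limits of both statistics hold without exact recovery (Theorems \ref{thm:TW} and \ref{thm:cubiclabel}), under a condition that is sharp for the largest eigenvalue (Theorem \ref{thm:sharp}). Second, for $\tr(\hat A^3)$ we replace $K=o(n^{1/2})$ by the necessary and sufficient condition $K=o(n)$, drop balance, and cover sparse networks (Theorem \ref{thm:cubic}). Third, we treat general test functions for $K=o(n)$ (Theorem \ref{thm:LSS}) and find where the semicircle centering breaks down (Corollary \ref{cor:sc}).

Sections \ref{sec:comp} and \ref{sec:label} study the composite and label perturbations. Section \ref{sec:frame} develops the cumulant expansion. Section \ref{sec:app} contains the main theorems, and Section \ref{sec:disc} discusses their limitations. The Appendix holds the proofs.

\section{Composite Perturbation Matrix}\label{sec:comp}
Let $A$ be symmetric with zero diagonal. For $i<j$ the entries $A_{ij}$ are independent Bernoulli variables with means $P_{ij}=B_{g_ig_j}$, where $g\in[K]^n$ and $B$ is symmetric. Community $\mathcal N_u=\{i:g_i=u\}$ has size $n_u\ge1$. A \emph{dyad} is an unordered pair of distinct nodes. The \emph{block} $uv$ consists of the $n_{uv}$ dyads joining $\mathcal N_u$ and $\mathcal N_v$. Put
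\[
V_{uv}=B_{uv}(1-B_{uv}),\qquad \rho=\min_{u,v}V_{uv}>0 .
\]
All parameters may depend on $n$. Let $\hat g$ be an estimate of $g$, with labels matched by a permutation. Each result says which of the following assumptions it uses.

\begin{assumption}\label{as:dense}
$\rho$ is bounded away from zero.
\end{assumption}
\begin{assumption}\label{as:bal}
$\min_un_u\ge c_1n/K$ for a constant $c_1>0$.
\end{assumption}
\begin{assumption}\label{as:exact}
$\P(\hat g=g)\to1$.
\end{assumption}

All three are imposed in \cite{HCZ}. Assumption \ref{as:exact} is automatic when a given partition is tested. It can also hold for estimated labels with $K$ as large as $n/2$; see Remark \ref{rem:rec}.

\subsection{Definition}
Let $\hat B_{uv}$ be the edge frequency between the estimated communities $u$ and $v$ (zero if there is no dyad), and let $\hat V_{uv}=\hat B_{uv}(1-\hat B_{uv})$. Define matrices with zero diagonal by
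\[
A^*_{ij}=\frac{A_{ij}-B_{g_ig_j}}{\sqrt{nV_{g_ig_j}}},\qquad
\hat A_{ij}=\frac{A_{ij}-\hat B_{\hat g_i\hat g_j}}{\sqrt{n\hat V_{\hat g_i\hat g_j}}},
\]
with $0/0=0$. In the rest of this section $\hat g=g$, so $\hat A-A^*$ is the composite perturbation of \cite{HCZ}. Put $X=\sqrt n\hat A$ and $\chi_{uv}=\one\{\hat V_{uv}>0\}$. If $\chi_{uv}=1$, let
\[
w_{uv}=\hat V_{uv}^{-1/2},\qquad s_{uv}=\frac{n_un_v}{n_un_v-1}\le2 .
\]
Otherwise let $w_{uv}=s_{uv}=0$. For nodes $i,j$ we abbreviate $s_{g_ig_j}$ to $s_{ij}$, and likewise for $\chi$ and $w$. Mark one node in each community, let $\xi_i$ indicate that $i$ is marked, and define
\begin{equation}\label{eq:S}
S_{ij}=s_{ij}(1-\xi_i\xi_j)/n,\qquad 1\le i,j\le n .
\end{equation}
This matrix will act as the variance profile of $\hat A$. The marked entries record the degree of freedom lost in each block.

\subsection{Theoretical Properties}
Write $\E_*$, $\var_*$, $\cov_*$ and $\kappa_*$ for the mean, variance, covariance and joint cumulant given $\hat B$. The conditional law is obtained by permuting the entries of each block uniformly and independently. It does not involve $B$.

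\begin{lemma}\label{lem:cum}
Let $r\ge2$ and let $e_1,\dots,e_r$ be dyads, of which $d$ are distinct. Then $\kappa_*(X_{e_1},\dots,X_{e_r})=0$ unless they all lie in one block $uv$ with $\chi_{uv}=1$. In that case
\[
|\kappa_*(X_{e_1},\dots,X_{e_r})|\le C_rw_{uv}^{r-2}n_{uv}^{1-d}.
\]
\end{lemma}

Bounds of this kind for graphs with a fixed number of edges appear in F\'eray \cite{Feray}. We give a short proof that is uniform in the size and count of the block. The random weights are controlled on average.

\begin{lemma}\label{lem:w}
For every integer $p\ge1$,
\[
\E w_{uv}^{2p}\le C_p\rho^{-p},\qquad
\P(\chi_{uv}=0)\le\E|s_{uv}-1|\le\frac{C}{\rho n_un_v}.
\]
Hence $n^{-2}\sum_{i,j}\E|s_{ij}-1|\le CK^2/(n^2\rho)$ and $n^{-1}\sum_i\E|s_{ii}-1|\le CK/(n\rho)$.
\end{lemma}

\section{Label Perturbation Matrix}\label{sec:label}
In this section Assumptions \ref{as:dense} and \ref{as:bal} hold. The estimate $\hat g$ is any function of the data for which $\M=\{i:\hat g_i\ne g_i\}$ has at most $m$ elements, where $m$ is deterministic. We write $Y\prec Z$ if $\P(|Y|>n^aZ)\le n^{-D}$ for all fixed $a,D>0$ and large $n$. Such bounds are uniform in deterministic indices.

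\subsection{Definition}
Put
\[
\delta=\max_{u,v}B_{uv}-\min_{u,v}B_{uv},\qquad
\beta=\max_{u,v}|\hat B_{uv}-B_{uv}|,\qquad \delta'=\delta+\beta .
\]
Following \cite{HCZ}, let
\[
\check A_{ij}=\Big(\sqrt{V_{g_ig_j}/\hat V_{g_ig_j}}-1\Big)A^*_{ij},\qquad
\hat\Delta_{ij}=\frac{B_{g_ig_j}-\hat B_{g_ig_j}}{\sqrt{n\hat V_{g_ig_j}}},
\]
and let $\Upsilon$ be the diagonal part of $\hat\Delta$. Here $\hat B$ is computed from $\hat g$ but is indexed by the true labels. The \emph{label perturbation matrix} $\Lambda$ is defined by
\begin{equation}\label{eq:dec}
\hat A=A^*+\check A+\hat\Delta-\Upsilon+\Lambda .
\end{equation}
It vanishes outside the rows and columns in $\M$. For $i\ne j$,
\[
\frac{A_{ij}-t}{\sqrt{nt(1-t)}}=\sqrt{\frac{V_{g_ig_j}}{t(1-t)}}\,A^*_{ij}+\frac{P_{ij}-t}{\sqrt{nt(1-t)}},
\]
and $\Lambda_{ij}$ is the increment of this expression between two entries $t$ of $\hat B$. These differ by at most $2\delta'$. So when $\beta\le\rho/2$,
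\begin{equation}\label{eq:Lambda}
\Lambda=F+F^\top+H,\qquad
F_{ij}=\one\{i\in\M\}\big(a_{ig_j}A^*_{ij}+a'_{ig_j}n^{-1/2}\big).
\end{equation}
The random coefficients satisfy $|a_{iv}|,|a'_{iv}|\le C\delta'$. The matrix $H$ is supported on $\M\times\M$, and $|H_{ij}|\le C\delta'n^{-1/2}$.

\subsection{Theoretical Properties}
\begin{lemma}\label{lem:beta}
If $K\le n^{2/9}$ and $m\le n^{2/3}$, then $\beta\prec K/n+m(K/n)^{3/2}+\delta mK/n$.
\end{lemma}

Our condition on the label errors is that, for some fixed $\epsilon>0$,
\begin{equation}\label{eq:cond}
K\le n^{2/9-\epsilon},\qquad K^2m\le n^{2/3},\qquad
K\delta\big(\sqrt m+mn^{-1/6}\big)\le n^{-\epsilon}.
\end{equation}

\begin{lemma}\label{lem:rel}
Suppose that \eqref{eq:cond} holds. Let $c_0=\min(\epsilon,1/18)$, $\zeta=n^{-2/3+c_0/2}$ and $R=(2+\zeta-A^*)^{-1}$. On the event $\lambda_1(A^*)\le2+\zeta/2$,
\[
\|R^{1/2}(\hat A-A^*)R^{1/2}\|\prec n^{-c_0}.
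\]
\end{lemma}

\section{A Conditional Cumulant Framework}\label{sec:frame}
In this section $\hat g=g$, and the nodes are numbered so that each community is an interval. Let $I$ be the identity, $\Pi_{ij}=\one\{g_i=g_j\}/n_{g_i}$ and $J=I+\Pi$.

\subsection{Decomposition of the Cumulants}
We first split each cumulant according to the directions of its dyads. For $r\ge3$, let $\vec\kappa(i_1j_1,\dots,i_rj_r)$ equal $\kappa_*(X_{i_1j_1},\dots,X_{i_rj_r})$ if all $j_t-i_t$ have the same sign, and zero otherwise. For $r=2$, let
\[
\vec\kappa(ij,i'j')=\frac{n_{uv}}{n_{uv}-1}\Big(I_{ii'}I_{jj'}-\frac1{(1+\one\{u=v\})n_{uv}}\Big)
\]
if $i\ne j$, $i'\ne j'$, $g_i=g_{i'}=u$, $g_j=g_{j'}=v$ and $\chi_{uv}=1$. Otherwise let it be zero.

\begin{lemma}\label{lem:dir}
The cumulant $\kappa_*(X_{i_1j_1},\dots,X_{i_rj_r})$ is the sum of $\vec\kappa$ over the $2^{r-1}$ ways of reversing some of the last $r-1$ ordered pairs. Moreover,
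\begin{equation}\label{eq:treebound}
|\vec\kappa(i_1j_1,\dots,i_rj_r)|\le C_rw_{i_1j_1}^{r-2}\sum_\pi\prod_{t=2}^rJ_{i_ti_{\pi(t)}}J_{j_tj_{\pi(t)}},
\end{equation}
where $\pi$ ranges over maps with $1\le\pi(t)<t$ and $w^0=1$. For $r=2$,
\begin{equation}\label{eq:pair}
\vec\kappa(ij,i'j')=s_{ij}I_{ii'}I_{jj'}-s_{ij}\Pi_{ii'}\Pi_{jj'}-s_{ij}I_{ij}I_{ii'}I_{jj'}+D,
\end{equation}
where $|D|\le C(J_{ij}+J_{i'j'})\Pi_{ii'}J_{jj'}$.
\end{lemma}

Take $r$ polygons with $k_1,\dots,k_r$ labelled sides, and put $k=\sum_ak_a$. A \emph{gluing} $\gamma$ has two ingredients. The first is a partition of the sides into groups of size at least two that connects all the polygons. The second is a direction for each side, up to reversing a whole group. Its value is
\[
\val(\gamma)=n^{-k/2}\sum\ \prod_{\text{groups}}\vec\kappa(\text{directed sides of the group}),
\]
where the sum is over all assignments of nodes to the $k$ corners.

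Identifying the sides of each group, tail with tail and head with head, gives a connected multigraph $G$ with $\nu$ vertices and $p$ edges. Each polygon becomes a closed walk on $G$. Let $b=p-\nu+1$ and $q=k-2p$. Both are nonnegative.

\begin{lemma}\label{lem:glue}
For every $g$ and $B$,
\[
\kappa_*\big(\tr(\hat A^{k_1}),\dots,\tr(\hat A^{k_r})\big)=\sum_\gamma\val(\gamma),\qquad
\E|\val(\gamma)|\le C_kn^{1-b}(n\rho)^{-q/2}.
\]
If $b=0$, then $q$ and all $k_a$ are even.
\end{lemma}

\subsection{Asymptotic Analysis of the Leading Terms}
Under Assumption \ref{as:dense}, only three classes of gluings matter. We call them \emph{tree}, \emph{cycle} and \emph{quartic} gluings, according as $(b,q)$ is $(0,0)$, $(1,0)$ or $(0,2)$. If some $k_a$ is odd and $n\rho\to\infty$, only cycle gluings matter. Define
\[
\tau_l(f)=\frac1\pi\int_0^\pi f(2\cos t)\cos(lt)\,dt,\qquad
\hat L=\sum_{i,j}\hat A_{ij}^4 .
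\]
For a multigraph $G$, let $\hom(G,S)=\sum_\phi\prod_{aa'}S_{\phi(a)\phi(a')}$. The sum is over maps from its vertices to $[n]$, and the product is over its edges. Define a linear functional $\hat\mu$ on polynomials by
\begin{equation}\label{eq:mu}
\hat\mu(x^{2p+1})=0,\qquad n\hat\mu(x^{2p})=\sum_G\hom(G,S),
\end{equation}
where $G$ ranges over the rooted plane trees with $p$ edges. For example, with $d_i=\sum_jS_{ij}$, we have $n\hat\mu(x^2)=\sum_id_i$ and $n\hat\mu(x^4)=2\sum_id_i^2$. Replacing every $S_{ij}$ by $1/n$ gives the integral $\mu_{sc}$ against the semicircle law.

\begin{lemma}\label{lem:lead}
The three classes are empty when $r\ge3$. If $K=o(n\sqrt\rho)$, their total values are as follows, up to $o_p(1)$. Here $f=x^{k_1}$ and $h=x^{k_2}$, and the tree and quartic rows require Assumption \ref{as:dense}.
\[
\begin{array}{l|c|c}
 & r=1 & r=2\\ \hline
\text{tree} & n\hat\mu(f)-\tau_2(f) & 0\\
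\text{cycle} & \sum_{l\ge2}\tau_{2l}(f) & \sum_{l\ge2}2l\,\tau_l(f)\tau_l(h)\\
\text{quartic} & (\hat L-3)\tau_4(f) & -4\tau_2(f)\tau_2(h)
\end{array}
\]
\end{lemma}

\section{Applications}\label{sec:app}
We now state the main results, first for the largest eigenvalue and then for linear spectral statistics.

\subsection{Largest Eigenvalue Statistic}
\subsubsection{Under Label Perturbation}
\begin{theorem}\label{thm:TW}
Let Assumptions \ref{as:dense} and \ref{as:bal} and condition \eqref{eq:cond} hold. Let $\hat g$ be any estimator that misclassifies at most $m$ nodes with probability tending to one. Then
\[
n^{2/3}(\lambda_1(\hat A)-2)\dto TW_1,\qquad n^{2/3}(-\lambda_n(\hat A)-2)\dto TW_1,
\]
where $TW_1$ is the Tracy--Widom law of index one.
\end{theorem}

The powers of $\delta$, $m$ and $n$ in the last part of \eqref{eq:cond} cannot be improved. Consider the model
\begin{equation}\label{eq:two}
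K=2,\quad n_1=n_2,\quad B_{11}=B_{22}=\frac{1+\delta}2,\quad B_{12}=\frac{1-\delta}2,\quad 0<\delta\le\frac12 .
\end{equation}

\begin{theorem}\label{thm:sharp}
In model \eqref{eq:two}, let $m\le n^{2/3}$ and $\delta(\sqrt m+mn^{-1/6})\ge n^\epsilon$ for a fixed $\epsilon>0$. There is a labelling $\hat g$, depending on $A$ and $g$, with at most $m$ errors, such that $n^{2/3}(\lambda_1(\hat A)-2)\to\infty$ in probability.
\end{theorem}

\subsubsection{Comparison}
The case $m=0$ of Theorem \ref{thm:TW} contains \cite[Theorem 4]{HCZ}, without the upper bound on community sizes used there. The case $m>0$ reaches models in which that theorem applies to no estimator.

For example, take $\delta^2=a\log n/n$ in \eqref{eq:two}, with $a$ fixed. Exact recovery is impossible for $a<2$ \cite{MNS}. The polynomial-time estimator of Gao, Ma, Zhang and Zhou \cite{Gao} makes at most $n^{1-a/2+o(1)}$ errors with probability tending to one. Condition \eqref{eq:cond} therefore holds when $a>2/3$.

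\begin{corollary}
In model \eqref{eq:two} with $\delta^2=a\log n/n$ and the estimator of \cite{Gao}, the conclusion of Theorem \ref{thm:TW} holds for every $a>2/3$.
\end{corollary}

\subsection{Linear Spectral Statistic}
The quantities $S$, $\hat\mu$, $\hat L$ and the permutation mean $\E_*$ are now computed from $A$ and $\hat g$. Put
\[
\sigma^2(f)=2\sum_{l\ge3}l\,\tau_l(f)^2,\qquad
\hat b(f)=-\tau_2(f)+\sum_{l\ge2}\tau_{2l}(f)+(\hat L-3)\tau_4(f).
\]

\subsubsection{Under Composite Perturbation}
\begin{theorem}\label{thm:cubic}
Let Assumption \ref{as:exact} hold and let $n\rho\to\infty$. The community sizes are arbitrary.
\begin{enumerate}
\item[(i)] If $K=o(n\sqrt\rho)$, then $\tr f(\hat A)\dto N(0,\sigma^2(f))$ for every odd polynomial $f$. In particular,
\begin{equation}\label{eq:clt3}
\tr(\hat A^3)/\sqrt6\dto N(0,1).
\end{equation}
Under Assumption \ref{as:dense} the condition is $K=o(n)$.
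\item[(ii)] For every sequence of partitions with $K\ne o(n)$, there is a constant $p_0\in(0,1/2)$ such that \eqref{eq:clt3} fails whenever the entries of $B$ lie in $[p_0/2,p_0]$. It also fails if the communities have equal sizes, $\max_{u,v}B_{uv}\le C\rho\to0$ and $K\ne o(n\sqrt\rho)$.
\item[(iii)] If Assumption \ref{as:dense} holds and $\limsup K/n<1$, then
\[
\frac{\tr(\hat A^3)}{\sqrt{6\tr(S^3)}}\dto N(0,1).
\]
\end{enumerate}
\end{theorem}

A test function with an even part needs a centering.

\begin{theorem}\label{thm:LSS}
Let Assumptions \ref{as:dense} and \ref{as:exact} hold and let $K=o(n)$. For every polynomial $f$,
\begin{equation}\label{eq:cltf}
\tr f(\hat A)-n\hat\mu(f)-\hat b(f)\dto N(0,\sigma^2(f)).
\end{equation}
For every $f\in C^2(\mathbb R)$ such that $f''$ grows at most polynomially,
\begin{equation}\label{eq:cltC2}
\tr f(\hat A)-\E_*\tr f(\hat A)\dto N(0,\sigma^2(f)).
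\end{equation}
\end{theorem}

Both statistics are linear in $f$, so the limits hold jointly for finitely many test functions.

\begin{corollary}\label{cor:sc}
Let Assumptions \ref{as:dense}--\ref{as:exact} hold and let $K=o(n)$. If $K=o(n^{3/4})$, then for every polynomial $f$,
\[
n\hat\mu(f)=n\mu_{sc}(f)+2\tau_4(f)K^3/n^2+o_p(1).
\]
One may replace $\hat\mu$ by $\mu_{sc}$ in \eqref{eq:cltf} for all polynomials if and only if $K=o(n^{2/3})$.
\end{corollary}

\subsubsection{Under Label Perturbation}
\begin{theorem}\label{thm:cubiclabel}
Under the hypotheses of Theorem \ref{thm:TW}, the limit \eqref{eq:clt3} holds.
\end{theorem}

\subsubsection{Comparison}
Theorem \ref{thm:cubic}(i) contains \cite[Theorem 5]{HCZ}, and part (ii) shows that its range of $K$ is final. The functionals $\hat b$ and $\sigma^2$ have the form found by Bai and Yao \cite{BY} for Wigner matrices, with diagonal variance zero. The one difference is that $\sigma^2$ has no term with $l=2$, so it does not depend on $B$. This extends the observation in \cite{HCZ} that $\tr(\hat A^2)$ does not fluctuate.

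The statistic of \cite{HHB} uses $f=x^6+x^5-6x^4-4x^3+9x^2+2x$. Here $\mu_{sc}(f)=2$, $\hat b(f)=1$, $\sigma^2(f)=28$ and $\tau_4(f)=0$. By Corollary \ref{cor:sc}, its normal limit in the stochastic block model extends, with the same centering, from $K=O(\sqrt n/\log n)$ to $K=o(n^{3/4})$.

\section{Discussion}\label{sec:disc}
The two sources of estimation error behave differently. In a dense network, estimating $B$ leaves the cubic statistic unaffected as long as the average community size diverges. Label errors affect the largest eigenvalue once their number reaches about $\min(\delta^{-2},n^{1/6}/\delta)$.

Several questions remain. We make no claim that the conditions on $K$ in \eqref{eq:cond} are sharp, and our results for $K$ close to $n$ need exact labels. Theorem \ref{thm:sharp} concerns the worst labelling, and a particular estimator may tolerate more errors. For non-polynomial $f$, the centering in \eqref{eq:cltC2} is free of unknown parameters but is not given in closed form.

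\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:oracle}
Under Assumption \ref{as:dense}, the following hold for $A^*$ and for $-A^*$.
\begin{enumerate}
\item[(a)] $n^{2/3}(\lambda_1(A^*)-2)\dto TW_1$ and $\tr({A^*}^3)/\sqrt6\dto N(0,1)$.
\item[(b)] $\lambda_1(A^*)-2\prec n^{-2/3}$.
\item[(c)] Fix $\omega\in(0,1/10)$, and let $\zeta=n^{-2/3+\omega}$ and $z=2+\zeta+\mathrm i\zeta$. For deterministic unit vectors $x,y$,
\[
x^\top(A^*-z)^{-1}y-m_{sc}(z)x^\top y\prec n^{-1/3}.
\]
The Stieltjes transform of the semicircle law satisfies $|m_{sc}(z)|\le1$ and $\operatorname{Im}m_{sc}(z)\le C\sqrt\zeta$.
\item[(d)] A leading unit eigenvector $\psi$ satisfies $x^\top\psi\prec n^{-1/2}$ for deterministic unit vectors $x$.
\end{enumerate}
\end{lemma}

Part (a) is from \cite[Lemma A.1]{Lei} and \cite{WH}. Part (b) and the entrywise form of (c) are from \cite[Theorems 2.1 and 2.2]{EYY}. The isotropic form then follows from \cite[Theorem 2.14]{BEKYY}, which allows a zero diagonal. These results apply to $\sqrt{n/(n-1)}A^*$, and the rescaling is absorbed in the errors. For (d), imaginary parts in (c), together with (b), give $(x^\top\psi)^2\prec\zeta^{3/2}$, and $\omega$ is arbitrary.

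\begin{lemma}[Leonov and Shiryaev \cite{LS}]\label{lem:LS}
A joint cumulant of products of bounded random variables is a sum over the partitions of the factors that connect all the products. Each partition contributes the product of the joint cumulants of its groups.
\end{lemma}

\begin{lemma}[Diaconis and Shahshahani \cite{DS}]\label{lem:DS}
Let $Y$ be a uniformly random rearrangement of a vector in $\mathbb R^N$, and let $Y^{ee'}$ be $Y$ with coordinates $e,e'$ exchanged. For every function $\Phi$,
\[
\var\Phi(Y)\le\frac1{2N}\sum_{e<e'}\E\big(\Phi(Y)-\Phi(Y^{ee'})\big)^2 .
\]
\end{lemma}

We call a factor $I_{ij}$ or $\Pi_{ij}$ a \emph{link} between the summation indices $i$ and $j$. A factor $J_{ij}$ is a sum of two links.

\begin{lemma}\label{lem:links}
Suppose that the links in a product form a multigraph with $\nu$ components on the summation indices. The sum of the product over all indices is at most $n^\nu$. It is at most $Kn^{\nu-1}$ if some $\Pi$-link lies on a cycle, loops included. If one index is held fixed in each of two components, it is at most $n^{\nu-2}$.
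\end{lemma}
\begin{proof}
Both matrices have entries in $[0,1]$ and row sums one. Keep a spanning forest and sum from the leaves to the roots. For the second claim, choose a forest that omits the given link. Bound that link by $\Pi_{ii}$, take $i$ as a root, and use $\tr\Pi=K$.
\end{proof}

\section{Remarks}
\begin{remark}\label{rem:rec}
Suppose that all $n_u\ge2$ and that the rows of $P=(B_{g_ig_j})$ satisfy $\|P_i-P_j\|^2\ge cn$ whenever $g_i\ne g_j$. For equal sizes and large $K$, this holds for most $B$ with entries in $\{p_0/2,p_0\}$. Consider the dissimilarity $\max_{l\ne i,j}|(A^2)_{il}-(A^2)_{jl}|$ of \cite{ZLZ}. By Hoeffding's inequality, $(A^2)_{il}-\langle P_i,P_l\rangle\prec\sqrt n$ for $i\ne l$. So the dissimilarity is $\prec\sqrt n$ when $g_i=g_j$. Otherwise $\langle P_i-P_j,P_i\rangle-\langle P_i-P_j,P_j\rangle\ge cn$. Taking $l$ in the community of $i$ or of $j$ then shows that the dissimilarity is at least $cn/3$ with high probability. Thresholding at $n^{2/3}$ recovers $g$ exactly.
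\end{remark}

\section{Proofs}
Under Assumption \ref{as:exact} we may and do take $\hat g=g$. In Theorems \ref{thm:TW} and \ref{thm:cubiclabel} we replace $\hat g$ by $g$ on the event $|\M|>m$. We write $\one_u$ for the indicator vector of $\mathcal N_u$, and $I_u$ and $I_\M$ for coordinate projections.

\subsection{Proof of Lemma \ref{lem:cum}}
The blocks are conditionally independent, and $X$ vanishes on a block with $\chi=0$. Fix a block with $\chi=1$ and $N$ dyads. Replacing $A_e$ by $1-A_e$ if necessary, assume $\hat B\le1/2$, so that $\hat B\le2\hat V$. It suffices to show, for all $r\ge1$, that
\[
|\kappa_*(A_{e_1},\dots,A_{e_r})|\le C_r\hat BN^{1-d}.
\]
We use induction on $r$. The case $r=1$ is clear.

Suppose first that a dyad is repeated, say $e_1=e_2=e$. Let $Y$ be the list of the other arguments. Since $A_e^2=A_e$, Lemma \ref{lem:LS} gives
\[
\kappa_*(A_e,A_e,Y)=\kappa_*(A_e,Y)-\sum_{U\subseteq\{3,\dots,r\}}\kappa_*(A_e,Y_U)\kappa_*(A_e,Y_{U^c}).
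\]
All cumulants on the right have order less than $r$. In each product, the two numbers of distinct dyads add up to at least $d+1$. This gives the bound.

Suppose now that the dyads are distinct. The block sum is conditionally constant, so by exchangeability
\[
(N-r+1)\kappa_*(A_{e_1},\dots,A_{e_r})=-\sum_{t<r}\kappa_*(A_{e_1},\dots,A_{e_{r-1}},A_{e_t}).
\]
The previous case applies on the right, and $N-r+1\ge N/r$. \qed

\subsection{Proof of Lemma \ref{lem:w}}
Let $Y$ be binomial with parameters $N$ and $B$. Then
\[
\E\big(Y^{-p}\one\{Y\ge1\}\big)\le(p+1)!\,\E\frac1{(Y+1)\cdots(Y+p)}\le\frac{(p+1)!}{(NB)^p}.
\]
Apply this to the edges and to the non-edges of the block, and use $1/\hat V=1/\hat B+1/(1-\hat B)$. This proves the first bound.

Next, $|s_{uv}-1|\le1-\chi_{uv}+2/(n_un_v)$ and $\P(\chi_{uv}=0)\le2e^{-\rho n_{uv}}$. We have $n_{uv}\ge n_un_v/4$ unless $u=v$ and $n_u=1$, in which case the claim is trivial. The remaining bounds follow. \qed

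\subsection{Proof of Lemma \ref{lem:beta}}
Since $m=o(n/K)$, the estimate $\hat B_{uv}$ averages $A_{ij}$ over $(1+o(1))n_un_v$ ordered pairs. At most $Cm(n_u+n_v)$ of them meet $\M$. Their means contribute at most $C\delta mK/n$ to the error.

Put $Z=A-\E A$. The indicator of the estimated community $u$ is $\one_u+y_u$, where $y_u$ has at most $m$ nonzero entries, each $\pm1$. Hoeffding's inequality gives
\[
\one_u^\top Z\one_v\prec\sqrt{n_un_v},\qquad
|y_u^\top Z\one_v|\le m\|Z\one_v\|_\infty\prec m\sqrt{n_v},\qquad
y_u^\top Zy_v\prec m^{3/2}.
\]
The last bound uses a union over at most $(3n)^{2m}$ pairs of vectors. Divide by $n_un_v$ and use $m\le n/K$. \qed

\subsection{Proof of Lemma \ref{lem:rel}}
By Lemma \ref{lem:beta} and \eqref{eq:cond}, $\sqrt K\beta\prec n^{-2/3-3\epsilon/2}+n^{-5/6}+n^{-13/18}$. Hence
\begin{equation}\label{eq:small}
\sqrt K\beta\prec n^{-2/3-c_0},\qquad \sqrt K\delta'(\sqrt m+mn^{-1/6})\prec n^{-c_0}.
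\end{equation}

First we bound $R$. For $t\ge\zeta/2$ we have $1/t\le5t/(t^2+\zeta^2)$. So $0\le R\le-5\operatorname{Re}(A^*-z)^{-1}$ as quadratic forms, with $z=2+\zeta+\mathrm i\zeta$. Lemma \ref{lem:oracle}(c) gives
\begin{equation}\label{eq:R1}
R_{ii}\prec1,\qquad \|R^{1/2}\one_v\|^2\prec n_v,\qquad \|R^{1/2}I_\M\|^2\prec1+mn^{-1/3}.
\end{equation}
The last bound uses only the entrywise estimates, so it holds for all sets of size at most $m$ at once.

Let $x$ be the $i$th column of $A^*$ and let $y=I_vx$. We claim that
\begin{equation}\label{eq:R2}
y^\top Ry\prec n_v/n .
\end{equation}
Let $R'$ be the inverse of $2+\zeta-A^*$ with row and column $i$ deleted, padded with zeros. It is independent of $x$. On our event it is positive semidefinite, by interlacing. With $\mathbf e_i$ the $i$th coordinate vector, the Schur complement formula gives
\[
R=R'+R_{ii}(\mathbf e_i+R'x)(\mathbf e_i+R'x)^\top,\qquad x^\top R'x=2+\zeta-1/R_{ii}\le3 .
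\]
Thus $R'\le R$. Since $y_i=0$, Cauchy--Schwarz gives $y^\top Ry\le(1+3R_{ii})y^\top R'y$. Hoeffding's inequality along each eigenvector of $R'$ gives $y^\top R'y\prec n^{-1}\tr(I_vR')\prec n_v/n$. This proves \eqref{eq:R2}.

Now write $\|Y\|_R=\|R^{1/2}YR^{1/2}\|$ and consider the terms of \eqref{eq:dec} and \eqref{eq:Lambda}. We have $I_u\check A=I_uA^*D_u$, where $D_u$ is diagonal and $\|D_u\|\le C\beta$. So $\|\check A\|\le C\sqrt K\beta\|A^*\|$. Also $\|\Upsilon\|\le C\beta$ and $\|R\|\le2n^{2/3}$. Therefore
\[
\|\check A\|_R+\|\Upsilon\|_R\prec n^{-c_0}.
\]
The matrix $\hat\Delta$ is constant on each $\mathcal N_u\times\mathcal N_v$, so
\[
\|\hat\Delta\|_R\le C\beta n^{-1/2}\Big(\sum_v\|R^{1/2}\one_v\|\Big)^2\prec\beta K\sqrt n\prec n^{-1/18}.
\]
By \eqref{eq:R1} and \eqref{eq:R2}, every row of $FR^{1/2}$ has norm $\prec\delta'\sum_v\sqrt{n_v/n}\le\delta'\sqrt K$. Hence
\[
\|F\|_R\le\|R^{1/2}I_\M\|\,\|FR^{1/2}\|_{\mathrm F}\prec\sqrt K\delta'(\sqrt m+mn^{-1/6}).
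\]
Finally, since $m\le n^{2/3}$,
\[
\|H\|_R\prec(1+mn^{-1/3})\delta'mn^{-1/2}\le2\delta'mn^{-1/6}.
\]
The lemma follows from \eqref{eq:small}. \qed

\subsection{Proof of Lemma \ref{lem:dir}}
On a block with $\chi=1$ and $N$ dyads, $\sum_eX_e=0$ and $\sum_eX_e^2=N$. So $\var_*X_e=1$ and $\cov_*(X_e,X_{e'})=-1/(N-1)$ for $e\ne e'$. This gives the first claim for $r=2$. For $r\ge3$ it is immediate.

If $g_i\ne g_j$, then \eqref{eq:pair} holds with $D=0$. If all four nodes lie in $\mathcal N_u$ and $\chi_{uu}=1$, then $n_u\ge3$, and subtraction gives
\[
|D|\le C\big(n_u^{-2}I_{ii'}I_{jj'}+n_u^{-3}+n_u^{-2}(I_{ij}+I_{i'j'})\big).
\]
This is within the stated bound. In all other cases every term vanishes. Since $J_{ij}\le2$, we also get \eqref{eq:treebound} for $r=2$.

Let $r\ge3$ and $\vec\kappa\ne0$. The communities are intervals, so all $i_t$ lie in one community $u$ and all $j_t$ in one community $v$. Equal dyads have equal directions. If the $t$th dyad repeats an earlier one, let $\pi(t)$ point to it; the corresponding factor is at least one. Otherwise let $\pi(t)=1$; the factor is at least $1/(n_un_v)\ge1/(4n_{uv})$. Now apply Lemma \ref{lem:cum}. \qed

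\subsection{Proof of Lemma \ref{lem:glue}}
Expand the traces and apply Lemmas \ref{lem:LS} and \ref{lem:dir}. Groups of size one vanish because $\E_*X=0$. This gives the identity.

Apply \eqref{eq:treebound} to each group. The links connect the tails of each group, and also its heads. Their components are therefore the $\nu$ vertices of $G$. There are $q$ factors $w$, whose product has mean at most $C\rho^{-q/2}$ by H\"older's inequality and Lemma \ref{lem:w}. Lemma \ref{lem:links} gives $\E|\val(\gamma)|\le Cn^{\nu-k/2}\rho^{-q/2}$, and $\nu-k/2=1-b-q/2$.

If $b=0$, then $G$ is a tree. A closed walk on a tree crosses each edge an even number of times, which gives the last claim. \qed

\subsection{Proof of Lemma \ref{lem:lead}}
\emph{Counting.} Call a group of size two a pair. If the edge at a leaf of $G$ comes from a pair, then the leaf is a single corner and the two sides are consecutive. Delete these sides, and repeat as long as possible. This shows that tree gluings have $r=1$ and correspond to non-crossing pairings, that is, to rooted plane trees.

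A cycle or quartic gluing reduces to a nonempty \emph{core}. To recover it from the core, one chooses in each $k_a$-gon the $l$ surviving sides and a non-crossing pairing within each of the $l$ gaps. If $\mathcal C$ is the Catalan generating function, the number of choices is
\begin{equation}\label{eq:count}
\frac{k_a}l\,[t^{(k_a-l)/2}]\,\mathcal C(t)^l=\binom{k_a}{(k_a-l)/2}=\tau_l(x^{k_a}),
\end{equation}
which is zero unless $k_a-l$ is even and nonnegative.

The core of a cycle gluing is a cycle of some length $l\ge1$. No polygon backtracks on it, since that would create a leaf. So the polygons wind around it twice in total. Either one $2l$-gon winds twice, in one way, or two $l$-gons are matched, in $2l$ ways. The core of a quartic gluing is a single edge. It comes from one $4$-gon in one way, or from two $2$-gons in two ways. In particular $r\le2$ in every case.

\emph{Gluings made of pairs.} Expand each pair by \eqref{eq:pair}, and call its four terms $T_1,\dots,T_4$. Each term, or its bound, has a link between the tails and a link between the heads. Every corner meets two sides, so these links form one cycle over each vertex of $G$. The terms $T_2$ and $T_4$ put a $\Pi$-link on such a cycle. The terms $T_3$ and $T_4$ have an extra link from tail to head.

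The products that use only $T_1$ and $T_2$ add up to
\begin{equation}\label{eq:hom}
\hom(G,S).
\end{equation}
To see this, fix the community $u$ of a vertex of $G$. The sum over its corners is $n_u$ if its cycle has no $\Pi$-link, and one otherwise. This equals $\sum_{i\in\mathcal N_u}\xi_i^{\,t}$, where $t$ is the number of $\Pi$-links and $0^0=1$. Expanding \eqref{eq:S} in $\hom(G,S)$ gives the same factors.

\emph{Cycle gluings.} Here $\nu=k/2$. By Lemma \ref{lem:links}, products containing $T_2$ or $T_4$ contribute $O(K/n)$. The others add up to
\[
n^{-\nu}\sum_\phi\prod_{aa'}s_{\phi(a)\phi(a')}\one\{\phi(a)\ne\phi(a')\}.
\]
This is zero if $l=1$. It is $1+o_p(1)$ if $l\ge2$, by Lemma \ref{lem:w} and $0\le s\le2$. With \eqref{eq:count}, this gives the cycle row.

\emph{Tree gluings.} Here $k=2p$ and $\nu=p+1$. Each factor $T_3$ or $T_4$ lowers the number of components by one. So, apart from \eqref{eq:hom}, products containing $T_2$ or $T_4$ contribute $O(K/n)$. Products with two or more factors $T_3$ contribute $O(1/n)$. There remain $p$ products with one factor $T_3$ and all other factors $T_1$. Each is $-1+o_p(1)$ by Lemma \ref{lem:w}. There are $\binom{2p}p/(p+1)$ trees, and $p$ times this number is $\tau_2(x^{2p})$. This gives the tree row.

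\emph{Quartic gluings.} Again $\nu=k/2$. The tail and head links of the pairs form disjoint cycles and paths. Both ends of a path are corners of the group of size four. They lie over the same vertex of the tree $G$, so they are both tails or both heads. They are thus joined by the links that \eqref{eq:treebound} assigns to that group. Hence every such link lies on a cycle, and products containing $T_2$ or $T_4$ are $O(K/n)$ in $L^1$.

Next replace the factors $s_{ij}(1-I_{ij})$ of the pairs by one, in turn. By Cauchy--Schwarz, Lemma \ref{lem:w} and the last claim of Lemma \ref{lem:links}, each replacement costs at most
\[
Cn^{-2}\sum_{i,j}\big(\E|s_{ij}(1-I_{ij})-1|\big)^{1/2}=o(1)
\]
in $L^1$. Summing out the leaves now reduces the value to that of the core.

For $r=1$ the core has value $n^{-2}\sum\vec\kappa(ij,i'j,i'j',ij')$. The terms with $i=i'$ and $j=j'$ add up to
\[
\hat L-3n^{-2}\sum_{i\ne j}\chi_{ij}=\hat L-3+o_p(1).
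\]
If exactly one of these equalities holds, a nonzero term involves two distinct dyads. By Lemmas \ref{lem:cum} and \ref{lem:w}, these terms contribute at most $Cn^{-2}\sum_{u,v}(n_u+n_v)=O(K/n)$ in $L^1$. If neither holds, there are four distinct dyads and the contribution is $O(K^2/n^2)$.

For $r=2$ the core has value
\[
2n^{-2}\sum_{e,e'}\kappa_*(X_e,X_e,X_{e'},X_{e'})
=2n^{-2}\sum_{e,e'}\big\{\cov_*(X_e^2,X_{e'}^2)-2\cov_*(X_e,X_{e'})^2\big\}.
\]
The first part vanishes because $\sum_eX_e^2$ is conditionally constant. The second part equals $-4n^{-2}\sum_{u\le v}\chi_{uv}(n_{uv}+O(1))=-2+o_p(1)$. With \eqref{eq:count}, this gives the quartic row. \qed

\subsection{Proof of Theorem \ref{thm:TW}}
Let $\vartheta$ be the norm in Lemma \ref{lem:rel}. The event in that lemma has high probability by Lemma \ref{lem:oracle}(b). On it,
\[
A^*-\vartheta(2+\zeta-A^*)\le\hat A\le A^*+\vartheta(2+\zeta-A^*).
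\]
For $\vartheta<1$ both bounds are increasing functions of $A^*$. Hence
\[
|\lambda_1(\hat A)-\lambda_1(A^*)|\le\vartheta\big(2+\zeta-\lambda_1(A^*)\big)\prec n^{-2/3-c_0/2}.
\]
Lemma \ref{lem:oracle}(a) gives the first limit. The same argument, including the proof of Lemma \ref{lem:rel}, applies to $-\hat A$ and $-A^*$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
We may assume $\epsilon\le1/20$. After decreasing $m$, we may also assume
\[
n^\epsilon\le\delta(\sqrt m+mn^{-1/6})\le2n^\epsilon .
\]
All statements below hold with probability tending to one.

Let $\psi$ be a leading unit eigenvector of $A^*$. The nodes with $|\psi_i|\ge(2n)^{-1/2}$ carry at least half of $\|\psi\|^2$. By Lemma \ref{lem:oracle}(d), there are more than $4m$ of them. After changing the sign of $\psi$ if necessary, one community contains a set $\M$ of $m$ nodes with $\psi_i\ge(2n)^{-1/2}$. Define $\hat g$ by moving these nodes to the other community.

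Let $y$ be the indicator vector of $\M$. Let $\theta_i$ equal $0$ on $\M$, $n^{-1/2}$ on the rest of that community, and $-n^{-1/2}$ on the other community. All blocks have the same variance $V=(1-\delta^2)/4$. Put $\alpha=\delta/\sqrt V$. The matrix obtained from $\hat A$ by using $B$ in place of $\hat B$ is exactly
\[
A'=A^*+\alpha(\theta y^\top+y\theta^\top),\qquad \theta^\top y=0 .
\]
Write $\hat A=A'+E_1+E_2$, where $E_1$ and $E_2$ are the analogues of $\check A$ and $\hat\Delta-\Upsilon$ for $A'$ and the partition $\hat g$. Lemma \ref{lem:beta} gives $\beta\prec n^{-5/6+\epsilon}$. As in the proof of Lemma \ref{lem:rel},
\begin{equation}\label{eq:E12}
\|E_1\|\le C\beta\|A'\|\prec n^{-5/6+2\epsilon},\qquad
|x^\top E_2x|\le C\beta n^{-1/2}\Big(\|x\|^2+\max_u(\hat\one_u^\top x)^2\Big),
\end{equation}
where $\hat\one_u$ indicates the estimated community $u$.

If $m\le n^{1/3}$, then $\delta\sqrt m\ge n^\epsilon/2$. In this case $\lambda_1(\hat A)\ge\alpha\|\theta\|\sqrt m-3\to\infty$.

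If $m>n^{1/3}$, then $\delta m\asymp n^{1/6+\epsilon}$. Put $h=\alpha y^\top\psi$. Then $h\ge cn^{-1/3+\epsilon}$ and $h\prec n^{-1/3+\epsilon}$. Since $m\le n^{2/3}$, we have $\alpha\sqrt n\ge cn^\epsilon$. The vector $\theta+y/\sqrt n$ is deterministic up to sign, so Lemma \ref{lem:oracle}(d) gives
\[
|\theta^\top\psi|\le n^{-2/5}+h/(\alpha\sqrt n)=o(h).
\]
Take $x=\psi+t\theta$ with $t=h/10$. Then $\|x\|=1+o(1)$ and
\[
x^\top\big(A'-\lambda_1(A^*)\big)x\ge-5t^2+2h\big(\theta^\top\psi+t\|\theta\|^2\big)=(3/20+o(1))h^2 .
\]
Also $|\hat\one_u^\top x|\le|\one_u^\top\psi|+y^\top\psi+t\sqrt n\prec n^{1/6+\epsilon}$. By \eqref{eq:E12},
\[
x^\top(E_1+E_2)x\prec n^{-5/6+2\epsilon}+n^{-1+3\epsilon},
\]
which is $o(n^{-2/3})$ with room to spare. Thus $\lambda_1(\hat A)\ge\lambda_1(A^*)+cn^{-2/3+2\epsilon}$. Lemma \ref{lem:oracle}(b) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:cubic}}
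If all conditional cumulants converge in probability to those of a normal law, then the variables converge in distribution to that law. This follows from the method of moments along almost surely convergent subsequences.

\emph{Part (i).} All polygons are odd, so $b\ge1$. By Lemma \ref{lem:glue}, only cycle gluings contribute. By Lemma \ref{lem:lead}, the conditional variance of $\tr f(\hat A)$ tends to $\sigma^2(f)$, since $\tau_l(f)=0$ for even $l$. All other conditional cumulants tend to zero. Finally, $\sigma^2(x^3)=6$.

\emph{The variance for arbitrary $K$.} Let $T=\tr(\hat A^3)$. Its conditional cumulants of order $r\ne2$ have no cycle gluings, so they are $o_p(1)$ for every $K$. We claim that
\begin{equation}\label{eq:var3}
\var_*T=6\tr(S^3)+o_p(1).
\end{equation}
Partitions with a group of size at least three are negligible by Lemma \ref{lem:glue}. A pairing that joins two sides of the same triangle contributes zero after summing over directions. Indeed, $\sum_j\cov_*(X_{ij},X_{jl})$ depends only on the block of the dyad $\{i,l\}$, and $X_{il}$ sums to zero over each block.

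The remaining gluings match the sides of one triangle with those of the other. Six of them have $\nu=3$, with $G$ a triangle. The others have $\nu\le2$ and contribute $O(1/n)$. In those six, products containing $T_3$ or $T_4$ have at most two components and contribute $O(1/n)$. Now \eqref{eq:hom} gives \eqref{eq:var3}.

\emph{Part (ii).} Since $0\le\tr(S^3)\le8$, the method of moments gives $\E e^{\mathrm itT}-\E e^{-3t^2\tr(S^3)}\to0$ for every $t$. So \eqref{eq:clt3} forces $\tr(S^3)\to1$ in probability, and hence in mean.

We have $s_{uv}\le\chi_{uv}(1+2/(n_un_v))$ and $\E\chi_{uv}\le n_un_vB_{uv}$. Therefore
\begin{equation}\label{eq:S3}
\E\tr(S^3)\le n^{-2}\sum_{i,j}\E\chi_{ij}+C\max_{u,v}B_{uv},
\end{equation}
with an absolute constant $C$. Suppose that $K\ge2an$ along a subsequence, with $a>0$. At least $an$ communities, and hence at least $an$ nodes, then have community size at most $1/a$. The right side of \eqref{eq:S3} is at most $1-a^2+(C+1)p_0$. This is less than one for small $p_0$.

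In the sparse case, the common size is at most $C/\sqrt\rho$ along a subsequence. Every block then has no edge with probability bounded below. The right side of \eqref{eq:S3} again stays below a constant less than one.

\emph{Part (iii).} The matrix $S$ is a function of $\hat B$. By \eqref{eq:var3}, it suffices to show that $\tr(S^3)\ge c$ with probability tending to one. We have $\tr(S^3)\ge Y$, where $Y=n^{-3}\sum\chi_{ij}\chi_{jl}\chi_{li}$ and the sum is over distinct unmarked nodes. There are $n-K\ge cn$ unmarked nodes. Each block that occurs has at least three dyads, so its $\chi$ has mean bounded below. The indicators of different blocks are independent. Thus $\E Y\ge c$.

Changing $\chi_{uv}$ changes $Y$ by at most $6n_un_v/n^2$. The Efron--Stein inequality and Lemma \ref{lem:w} give
\[
\var Y\le Cn^{-4}\sum_{u,v}(n_un_v)^2\,\P(\chi_{uv}=0)\le Cn^{-2}.
\]
This completes the proof. \qed

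\subsection{Proof of Theorem \ref{thm:LSS}}
Let $f$ be a polynomial. By Lemmas \ref{lem:glue} and \ref{lem:lead}, the conditional mean of $\tr f(\hat A)$ is $n\hat\mu(f)+\hat b(f)+o_p(1)$. In the conditional variance, the quartic term cancels the cycle term with $l=2$, leaving $\sigma^2(f)+o_p(1)$. Higher conditional cumulants tend to zero. This proves \eqref{eq:cltf}, and \eqref{eq:cltC2} for polynomials. We extend the latter through a variance bound, as in \cite{AZ}.

First, there is a constant $C_0\ge2$ such that
\begin{equation}\label{eq:norm}
\P(\|\hat A\|>C_0)\le e^{-n}.
\end{equation}
To prove this, fix a block with $N$ dyads and a unit vector $a\in\mathbb R^N$ with average entry $\bar a$. Then
\[
\sum_ea_eX_e=w\sum_e(a_e-\bar a)(A_e-B),\qquad \Big|\sum_ea_eX_e\Big|\le\sqrt N .
\]
Moreover, $w\le C$ outside an event of probability at most $2e^{-cN}$. Hoeffding's inequality therefore gives $\P(|\sum_ea_eX_e|>t)\le4e^{-ct^2}$ for all $t$. The blocks are independent and centered. So $\sqrt n\,x^\top\hat Ax$ is sub-Gaussian uniformly over unit vectors $x$, and a $1/4$-net gives \eqref{eq:norm}.

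Second, let $h\in C^2(\mathbb R)$ be convex, with $h'(0)=0$, $h''\le\eta$ on $[-C_0,C_0]$, and $h''$ of polynomial growth. We show that
\begin{equation}\label{eq:poinc}
\E\var_*\tr h(\hat A)\le C\eta^2+o(1).
\end{equation}
With $\hat B$ held fixed, $\Phi=\tr h(\hat A)$ is a convex function of the variables $A_e$. Exchanging two entries of a block decreases it by at most $|\partial_e\Phi-\partial_{e'}\Phi|$. In Lemma \ref{lem:DS}, symmetry allows each squared difference to be replaced by twice its squared positive part. Tensorizing over the blocks, we obtain
\[
\var_*\Phi\le\E_*\sum_e(\partial_e\Phi)^2=\frac4n\sum_{u\le v}w_{uv}^2\,\E_*\sum_{e\in uv}h'(\hat A)_e^2 .
\]
Let $\hat A'$ be computed after resampling block $uv$ of $A$ independently. It has the law of $\hat A$ and is independent of $w_{uv}$. Also $\|\hat A-\hat A'\|_{\mathrm F}^2\le8n_{uv}/n$. When both spectral norms are at most $C_0$, we have $\|h'(\hat A)-h'(\hat A')\|_{\mathrm F}\le\eta\|\hat A-\hat A'\|_{\mathrm F}$. Both norms are always at most $\sqrt n$. By \eqref{eq:norm} and Lemma \ref{lem:w},
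\[
\E\Big(w_{uv}^2\sum_{e\in uv}h'(\hat A)_e^2\Big)\le C\,\E\sum_{e\in uv}h'(\hat A)_e^2+C\eta^2\frac{n_{uv}}n+O(e^{-n/2}).
\]
Sum over the blocks and use $\E\tr(h'(\hat A)^2)\le C_0^2\eta^2n+o(1)$. This proves \eqref{eq:poinc}.

Finally, given $f$ and $\eta>0$, choose a polynomial $f_0$ with $|f''-f_0''|\le\eta$ on $[-C_0,C_0]$. Integrate the positive and negative parts of $f''-f_0''$ twice. This writes $f-f_0$ as an affine function plus a difference of two functions covered by \eqref{eq:poinc}. The affine part has constant trace, so
\[
\limsup_n\E\var_*\tr(f-f_0)(\hat A)\le C\eta^2 .
\]
Two integrations by parts give $|\tau_l(f-f_0)|\le C\eta/l^2$ for $l\ge3$. Hence $|\sigma(f)-\sigma(f_0)|\le C\eta$. Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{eq:cltC2}. \qed

\subsection{Proof of Corollary \ref{cor:sc}}
Let $K=o(n^{3/4})$. Since $\P(\chi_{uv}=0)\le2e^{-\rho n_{uv}}$, all $\chi_{uv}$ equal one with probability tending to one. On that event $nS_{ij}=1+Y_{ij}$, where
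\[
Y_{ij}=\frac{1-n_un_v\xi_i\xi_j}{n_un_v-1},\qquad i\in\mathcal N_u,\ j\in\mathcal N_v .
\]
We have $\sum_{i,j}Y_{ij}=0$. Also $|Y_{ij}|\le2a_ia_j$, where $a_i=\xi_i+1/n_{g_i}\le2$ and $\sum_ia_i=2K$.

Expand $n^{-1}\hom(G,S)$ over the subsets of edges that carry $Y$. Each term factors over the components of the subset. A single edge gives zero. A component with $t$ vertices gives $O((K/n)^t)$. A path with two edges gives $n^{-1}\sum_i(d_i-1)^2$, and
\[
\sum_i(d_i-1)^2=\sum_un_u(n_u-1)\Big(\frac1n\sum_v\frac{n_v}{n_un_v-1}\Big)^2=\frac{K^3}{n^2}\big(1+O(K/n)\big).
\]
A rooted plane tree with a chosen two-edge path reduces, on deleting the other edges, to one of the two non-crossing pairings of a $4$-gon. By \eqref{eq:count}, there are $2\tau_4(x^{2p})$ such choices. Hence
\[
n\hat\mu(f)=n\mu_{sc}(f)+2\tau_4(f)K^3/n^2+O(K^4/n^3).
\]
This proves the expansion, and the sufficiency of $K=o(n^{2/3})$.

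For necessity, let $K=o(n)$ and $f=x^4-4x^2+2$. Then $\mu_{sc}(f)=0$ and $n\hat\mu(f)=2\sum_i(d_i-1)^2$. In community $u$, the values of $d_i$ at the marked node and at an unmarked node differ by $n^{-1}\sum_vs_{uv}$. Therefore
\[
n\hat\mu(f)\ge\sum_u\Big(\frac1n\sum_vs_{uv}\Big)^2\ge\frac1{Kn^2}\Big(\sum_{u,v}\chi_{uv}\Big)^2=(1+o_p(1))\frac{K^3}{n^2},
\]
by Lemma \ref{lem:w} and Assumption \ref{as:bal}. If $K\ne o(n^{2/3})$, this shift is bounded below along a subsequence. The two centerings then cannot give the same limit. \qed

\subsection{Proof of Theorem \ref{thm:cubiclabel}}
Let $E=\hat A-A^*$. By \eqref{eq:dec}, \eqref{eq:Lambda} and \eqref{eq:small},
\[
\|E\|_{\mathrm F}^2\le C(n\beta^2+m\delta'^2)=o_p(1).
\]
So $\tr(A^*E^2)$ and $\tr(E^3)$ are $o_p(1)$. Since $E$ has zero diagonal, $\tr({A^*}^2E)=\tr(QE)$, where $Q$ is the off-diagonal part of ${A^*}^2$. We have
\[
Q_{ij}\prec n^{-1/2},\qquad
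\sum_{j\in\mathcal N_v}Q_{ij}A^*_{ij}\prec\frac{\sqrt{n_v}}n,\qquad
\frac1{\sqrt n}\sum_{j\in\mathcal N_v}Q_{ij}\prec\frac{\sqrt{n_v}}n .
\]
Indeed, each left side is a multilinear form of degree at most three in the independent, bounded, standardized variables $\sqrt nA^*_{ij}$. Its $L^2$ norm is at most a constant times the right side, and hypercontractivity bounds its higher moments.

Apply these bounds row by row to $\check A$, $\hat\Delta$ and $F$, and entry by entry to $H$. With \eqref{eq:small} and $m\le n^{2/3}$, this gives
\[
\tr(QE)\prec\beta\sqrt{Kn}+\delta'm\sqrt{K/n}+\delta'm^2/n\prec n^{-1/6}.
\]
Thus $\tr(\hat A^3)=\tr({A^*}^3)+o_p(1)$, and Lemma \ref{lem:oracle}(a) applies. \qed

\end{document}
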